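# Welfare in strategic clustering: distance penalties, edge weights, and power means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which features of the closeness utility make its Pareto optima simple and its welfare easy to maximize? And what survives when friendships have weights, or when welfare is sensitive to inequality? We study these questions for hedonic games, in which the number of clusters is unrestricted. On unweighted graphs we extend the theorem of Stoica and Papadimitriou to every positive penalty on distances, with the exact price of Pareto optimality. On graphs with positive edge weights, we show that total welfare can be maximized in polynomial time if distance two is penalized at least as much as distance one, and that the problem is NP-hard otherwise. Our algorithm also maximizes welfare in every modified fractional hedonic game, improving on a 2-approximation. For closeness on weighted graphs, maximizing the sum of a continuous, strictly increasing, efficiently computable function of the utilities is polynomial (to any precision) if the function is convex, and NP-hard if it is not. Finally, for closeness on unweighted graphs, maximizing the $p$-mean is NP-hard for $p^*<p<1$, where $p^*\approx0.502$, and polynomial (to any precision) for all other rational $p$.

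## 1 INTRODUCTION

When the nodes of a network are people, a clustering can be judged by how well it serves them. In a *hedonic game*, each node has a utility that depends on its own cluster, and any number of clusters may form. Under the *modified fractional utility* (mfu), a node counts its neighbors in the cluster and divides by the number of other members. Under the *closeness utility* of Stoica and Papadimitriou [18], it divides instead by the sum of its distances to them.

The main theorem of [18] says that, for closeness, Pareto optimal partitions consist of singletons, stars and cliques, that welfare can be maximized in polynomial time, and that the price of Pareto optimality is at most $4/3$. The theorem has three restrictions. A member at distance two counts twice in the denominator, and farther members count at least as much. All edges have the same weight. And welfare is the plain sum of the utilities, although the closing discussion of [18] asks about aggregates that reflect inequality. This paper examines each restriction in turn.

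### 1.1 Our contributions

*Every distance penalty.* Let a member at distance $d$ count $w(d)>0$ in the denominator, with $w(1)=1$. In Section 3 we show that, on unweighted graphs, all these utilities have the same Pareto optima and admit polynomial-time welfare maximization. Their worst-case price of Pareto optimality depends on $w(2)$ alone. No monotonicity of $w$ is needed, because we replace the long flow argument of [9, 18] by a short exchange argument that looks only at distance two.

*Edge weights.* In Section 4 we prove two dichotomies for graphs with positive edge weights. Total welfare is tractable if $w(2)\ge1$, and NP-hard otherwise. When all penalties are at least one, the sum of a continuous, strictly increasing function of the utilities is tractable if the function is convex, and NP-hard otherwise. For mfu, the algorithm allows asymmetric and negative valuations as well.

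*Power means.* In Section 5 we classify the $p$-means of the closeness utility on unweighted graphs. Nash welfare is tractable, and so are the sum of the square roots and the plain sum. The exponents strictly between $p^*\approx0.502$ and $1$ are NP-hard.

## 2 RELATED WORK

Elkind, Fanelli and Flammini [9] introduced the price of Pareto optimality and found the star-and-clique structure for mfu on unweighted graphs. Bullinger [3] proved that Pareto optimality and welfare optimality coincide in that setting. Monaco, Moscardelli and Velaj [15] computed the optimum there through the edge-and-triangle packings of [11]. The paper [18], which is our starting point, carries these results over to closeness. For mfu with general valuations, [3] shows that coalitions of size at most three suffice and gives a 2-approximation, the best guarantee we know of in this literature. In the neighboring models of fractional and additively separable games, hardness is known for utilitarian, egalitarian or Nash welfare [2, 16, 19].

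Our tools come from matching theory. We use the algorithm for weighted general factors of Dudycz and Paluch [7] and Kobayashi [13], which extends work of Cornuéjols [4]. Weighted packings of pairs and triples were studied by Anshelevich and Karagiozova [1] and by Pap [17]. The special case of total mfu welfare can also be obtained by combining their algorithms with the size-three theorem of [3], although we have not seen this stated. The balancing in Lemma 3.1 is in the spirit of optimal semi-matchings [10] and of the construction of strong equilibria in [15]. Lemma 3.2 is a version of the decomposition in [5].

## 3 HEDONIC GAMES AND DISTANCE PENALTIES

The players are the nodes of a connected graph $G=(N,E)$ with $n\ge2$ nodes, and an outcome is a partition $\Pi$ of $N$ into coalitions. A *penalty* is a sequence of positive rationals $w(1)=1,w(2),\ldots$, and we write $\lambda=w(2)$. The utility of node $i$ in coalition $C$ is
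$$u_w(i,C)=\frac{\deg_C(i)}{\sum_{j\in C-i}w(\mathrm{dist}_G(i,j))},$$
and is zero if $C=\{i\}$. The choice $w\equiv1$ gives mfu, and $w(d)=d$ gives closeness. We identify a coalition without edges with its singletons, which changes no utility.

A partition is *Pareto optimal* if no other partition is at least as good for every node and better for some node. Its *welfare* is the sum of the utilities. The *price of Pareto optimality* (PPO) is the optimum welfare divided by the least welfare of a Pareto optimal partition.

More generally, an *aggregator* is a nondecreasing function $f$ on $[0,\infty)$, finite except possibly for $f(0)=-\infty$. The *$f$-welfare* is the sum of $f$ over the utilities. Some Pareto optimal partition always maximizes it.

In algorithmic statements we assume that $f$ can be evaluated at rationals to $L$ bits in polynomial time. "Polynomial time" then means additive error $2^{-L}$ in time polynomial in $L$ and the input size. For ordinary welfare our algorithms are exact. Our hardness results hold even if a small constant additive error is allowed.

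A *$k$-star* is a coalition inducing $K_{1,k}$, and a *clique* has at least two nodes. Centers of stars and members of cliques have utility one, while a leaf of a $k$-star has utility
$$\ell_k=\frac1{1+\lambda(k-1)}.$$
The $f$-welfare of a $k$-star is thus $S(k)=f(1)+kf(\ell_k)$. Call a partition *plain* if it consists of singletons, stars and cliques. The following is known.

**Theorem 3.1 ([3, 9, 15, 18]).** *For mfu, and for penalties with $w(2)=2\le w(d)$ for all $d\ge3$:*

*(a) Every Pareto optimal partition is plain.*

*(b) A welfare optimal partition can be found in polynomial time.*

*(c) For mfu, every Pareto optimal partition is welfare optimal. For the other penalties, the PPO is at most $4/3$.*

We use only the first sentence of (c), which is due to Bullinger [3]. Our first result removes the restriction on the penalty.

**Theorem 3.2.** *For every penalty $w$, on unweighted graphs:*

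*(a) Every Pareto optimal partition is plain, and the set of Pareto optimal partitions does not depend on $w$.*

*(b) A welfare optimal partition can be found in polynomial time.*

*(c) For every aggregator with $f(0)=0<f(1)$, the largest PPO for $f$-welfare over graphs with $n$ nodes is exactly*
$$\frac{\max_{1\le k<n}S(k)}{\min_{1\le k<n}S(k)}.$$
*For ordinary welfare, the supremum over $n$ is $\max\{\frac{2\lambda}{1+\lambda},\frac{1+\lambda}{2\lambda}\}$.*

For closeness and ordinary welfare, the ratio in (c) is $\frac{4n-6}{3n-4}$.

*Proof.* Part (a) rests on the following fact.

**Lemma 3.1.** *Every graph $H$ without isolated nodes can be partitioned into induced stars and triangles so that the following holds for each leaf $i$ of a $k$-star with $k\ge2$. The neighbors of $i$ lie in distinct parts, and each of these parts is a star containing at least $k-1$ nodes at distance two from $i$.*

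To prove the lemma, consider the spanning subgraphs of $H$ whose components are triangles or stars with at least one edge, not necessarily induced. A minimal edge cover is one of them. Choose one that minimizes the sum of $(k-1)^2$ over its stars, where $k$ is the number of leaves.

Let $i$ be a leaf of a star with $k\ge2$ leaves. Removing $i$ from its star saves $2k-3>0$. Hence none of the following can occur.

- Node $i$ is adjacent to another leaf $j$ of its star. We could form a triangle if $k=2$, and split off the edge $ij$ if $k\ge3$.
- Node $i$ is adjacent to a node $j$ of a triangle, or to a leaf $j$ of another star with at least two leaves. We could split off $ij$.
- Node $i$ is adjacent to both ends of a one-edge component. We could form a triangle.

The first item shows that all stars are induced. By the others, any other part containing a neighbor of $i$ is a star and contains only one such neighbor, which we may regard as its center. If this star has $k'$ leaves, moving $i$ to it costs $2k'-1$. Minimality gives $k'\ge k-1$, and these leaves are at distance two from $i$. The star of $i$ also contains $k-1$ such nodes. This proves the lemma.

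Now let $C$ be a coalition with an edge in a Pareto optimal partition. Make the isolated nodes of $G[C]$ singletons, and subdivide the rest by the lemma. Consider a leaf $i$ of a new $k$-star with $k\ge2$, and let $d=\deg_C(i)$. At least $(k-1)d$ nodes of $C$ are at distance two from $i$, so
$$u_w(i,C)\le\frac{d}{d+\lambda(k-1)d}=\ell_k. \tag{1}$$
Every other non-isolated node now has utility one. So nobody loses, and by Pareto optimality nobody gains. In particular, each node that now has utility one is adjacent to all other nodes of $C$, and there were no isolated nodes.

If no new star has two or more leaves, it follows that $C$ is a clique. Otherwise, let $i$ be a leaf of a smallest such star, say a $k$-star. No part is a triangle or a single edge, since $i$ would have two neighbors in it. So there are $t$ stars, each with at least $k$ leaves. Node $i$ has $t$ neighbors in $C$, and at least $tk-1$ nodes of $C$ are at distance two from it. If $t\ge2$, then $tk-1>t(k-1)$ and (1) is strict, a contradiction. Hence $C$ is a star.

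Every partition is weakly dominated by a Pareto optimal one. Therefore a partition is Pareto optimal exactly when it is plain and no plain partition dominates it. Comparisons between plain partitions depend only on the order $1=\ell_1>\ell_2>\cdots>0$, which is the same for all $w$. This proves (a).

We next prove (c). By (a) and Theorem 3.1(c), all Pareto optimal partitions have the same mfu welfare $M$. A $k$-star contributes $2$ to $M$ and $S(k)$ to the $f$-welfare. A member of a clique contributes $1$ and $S(1)/2$, respectively. Thus every Pareto optimal partition, including one that maximizes $f$-welfare, has $f$-welfare between $\frac M2\min S$ and $\frac M2\max S$. This gives the upper bound.

On $K_{1,n-1}$, a partition into one $k$-star and singletons has mfu welfare $2$, the most that a plain partition can have. It is therefore Pareto optimal for every $k$, and the bound is attained. For ordinary welfare, $S(k)=1+k\ell_k$ moves monotonically from $2$ toward $1+1/\lambda$. This proves (c).

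For (b), we reduce $f$-welfare, for any aggregator, to an assignment problem. Call a set of nodes *packable* if it can be partitioned into cliques, or equivalently into edges and triangles. This can be tested in polynomial time [11]. A set $D$ is *factor-critical* if $G[D-v]$ has a perfect matching for every $v\in D$.

**Lemma 3.2.** *In polynomial time one can find $A\subseteq N$ and a family $\mathcal D$ of components of $G-A$ such that:*

*(i) every $D\in\mathcal D$ is factor-critical and not packable;*

*(ii) the set $R$ of nodes outside $A$ and $\bigcup\mathcal D$ is packable;*

*(iii) the nodes of $A$ can be matched to distinct adjacent members of $\mathcal D$.*

The Gallai–Edmonds theorem [14] gives, in polynomial time, a set $A_0$ with two properties. Each component of $G-A_0$ has a perfect matching or is factor-critical, and $A_0$ can be matched to distinct factor-critical components. Let $\mathcal D_1$ consist of the components that are not packable. By bipartite matching, find $\mathcal D\subseteq\mathcal D_1$ maximizing $|\mathcal D|-|\Gamma(\mathcal D)|$, where $\Gamma$ denotes the neighbors in $A_0$. Set $A=\Gamma(\mathcal D)$. Then (i) holds.

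By Hall's theorem, $A$ can be matched into $\mathcal D$, and $\mathcal D_1\setminus\mathcal D$ can be matched into $A_0\setminus A$. Indeed, a violation of Hall's condition would let us improve $\mathcal D$, by deletion in the first case and by addition in the second. This gives (iii).

Also, $A_0\setminus A$ has no neighbors in $\mathcal D$, so it can be matched to factor-critical components outside $\mathcal D$. By the Mendelsohn–Dulmage theorem [14], a single matching between $A_0\setminus A$ and these components covers both $A_0\setminus A$ and $\mathcal D_1\setminus\mathcal D$. Each matched component gives up one node and pairs off the rest. The other components in $R$ are packable. This gives (ii) and proves the lemma.

Fix any $A$ and $\mathcal D$ satisfying (i)–(iii). Define
$$V(k)=\max_{1\le j\le k}\{S(j)+(k-j)f(0)\},$$
with $0\cdot(-\infty)=0$. This is the value of a $k$-star that may release some of its leaves. An *assignment* sends some members of $\mathcal D$ to adjacent nodes of $A$, so that each $c\in A$ receives $k_c\ge1$ of them. Its *value* is
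$$\sum_{c\in A}V(k_c)+\sum_{D\text{ unassigned}}o_D,\qquad o_D=\begin{cases}f(0)&\text{if }|D|=1,\\ V(2)-V(1)&\text{if }|D|>1.\end{cases}$$

**Lemma 3.3.** *The optimum $f$-welfare equals the largest value of an assignment plus the constant $K=f(1)\big(|R|+\sum_{D\in\mathcal D}(|D|-1)\big)$. An assignment can be converted into a corresponding partition in polynomial time.*

Given an assignment, first partition $R$ into cliques. From each $D$ assigned to $c$, take a neighbor of $c$ and pair off the rest of $D$. Node $c$ and the nodes taken for it induce a $k_c$-star, from which we obtain $V(k_c)$.

In an unassigned $D$ with $|D|>1$, choose a node $v$ and a perfect matching of $D-v$. Node $v$ is adjacent to one end of some matching edge. It is not adjacent to both ends, because $D$ is not packable. These three nodes induce a 2-star, from which we obtain $V(2)$. Unassigned single nodes stay alone. The total is $K$ plus the value of the assignment.

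Conversely, let $\Pi$ be Pareto optimal. Trim each star to one edge, making its other leaves singletons. The resulting partition $\Pi_0$ has the same mfu welfare, which is optimal by (a) and Theorem 3.1(c). Properties (i)–(iii) provide a partition into cliques and $|\mathcal D|-|A|$ singletons. So $\Pi_0$ has at most $|\mathcal D|-|A|$ singletons.

Since no $D\in\mathcal D$ is packable, each contains a singleton of $\Pi_0$ or meets a clique of $\Pi_0$ that meets $A$. There are at most $|A|$ such cliques, and none meets two members of $\mathcal D$. All these counts must therefore be tight. Each $D$ has exactly one singleton or exactly one such clique, and not both. Every singleton lies in some $D$. Each clique meeting $A$ contains exactly one node $c$ of $A$ and lies in $D+c$ for some $D$. This clique is an edge, since otherwise deleting $c$ would leave a packing of $D$. Assign $D$ to $c$.

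Now restore $\Pi$. A singleton $v\in D$ of $\Pi_0$ has three possibilities.

- It joins a star centered at some $c\in A$. We assign $D$ to $c$.
- It joins a star centered in $D$. The trimmed edge of that star lies in $D$, and no other singleton is adjacent to its center. So it is a 2-star, and the contribution beyond $K$ is $S(2)-V(1)\le o_D$.
- It stays alone and contributes $f(0)\le o_D$.

The coalition of each $c\in A$ is then a $k_c$-star, worth at most $V(k_c)$. So the $f$-welfare of $\Pi$ is at most $K$ plus the value of this assignment. This proves the lemma.

To solve the assignment problem we use a theorem of [7] and [13, Section 6]. Suppose that a graph has rational edge weights, and that each node $v$ has a set $B_v$ of allowed degrees whose successive members differ by at most two. Then a heaviest edge set with all degrees allowed can be found in polynomial time. We need a routine extension (see also the valuated setting of [13]).

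**Lemma 3.4.** *The same holds if each node $v$ also earns a reward $h_v(j)$ at degree $j$, where $h_v$ is concave.*

Indeed, let $v$ have $d$ incident edges. Add a node $v'$ with allowed set $B_v$, and nodes $s_1,\ldots,s_d$ with allowed set $\{1\}$, each adjacent to $v$ and $v'$. Change the allowed set of $v$ to $\{d\}$. Give $s_tv$ weight zero and $s_tv'$ weight $h_v(t)-h_v(t-1)$. If $j$ original edges are used at $v$, then exactly $j$ edges are used at $v'$. By concavity the best choice earns $h_v(j)-h_v(0)$, which proves the lemma. Irrational data are handled by rounding the edge weights after this construction.

Suppose now that $V$ is concave. Create a node for each $D\in\mathcal D$, with allowed set $\{0,1\}$ and reward $(1-j)o_D$. If $o_D=-\infty$, use $\{1\}$ and no reward instead. For each $c\in A$ create nodes $c'$ and $c''$, both joined by edges of weight zero to the members of $\mathcal D$ adjacent to $c$. Node $c'$ must have degree one. Node $c''$ may have any degree $j$, and earns $V(j+1)$. Lemma 3.4 finds a best assignment. We conclude that *$f$-welfare can be maximized in polynomial time whenever $V$ is concave.*

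For ordinary welfare, $V\equiv2$ if $\lambda\ge1$, and $V(k)=1+k/(1-\lambda+\lambda k)$ if $\lambda<1$. Both are concave, and (b) follows. □

## 4 WELFARE IN WEIGHTED GRAPHS

In a *weighted graph*, each edge has a positive rational weight $a_{ij}=a_{ji}$, and $a_{ij}=0$ on non-edges. The numerator of $u_w(i,C)$ becomes $\sum_{j\in C-i}a_{ij}$, and distances still count edges. A *general modified fractional game* has $w\equiv1$ and arbitrary rational valuations $a_{ij}$, possibly negative or asymmetric. We regard it as played on the complete graph.

**Theorem 4.1.**

*(a) In general modified fractional games, a welfare optimal (and hence Pareto optimal) partition can be found in polynomial time.*

*(b) For every penalty $w$, maximizing welfare on weighted graphs is polynomial if $w(2)\ge1$, and NP-hard if $w(2)<1$.*

*(c) Let $w(d)\ge1$ for all $d$, as for closeness and mfu, and let $f$ be a continuous, strictly increasing aggregator. Maximizing $f$-welfare on weighted graphs is polynomial if $f$ is convex on $(0,\infty)$, and NP-hard otherwise.*

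*Proof.* Call a partition *small* if its coalitions are singletons, edges and triangles. In a small partition all penalties give the same utilities. The algorithms follow from two lemmas, which hold in both settings.

**Lemma 4.1.** *For a real-valued convex function $f$, a small partition of largest $f$-welfare can be found in polynomial time.*

An edge $ij$ is worth $P_{ij}=f(a_{ij})+f(a_{ji})$. In a triangle $ijk$, node $i$ has utility $(a_{ij}+a_{ik})/2$. By convexity, the triangle is worth $(P_{ij}+P_{ik}+P_{jk})/2-\kappa$ for some $\kappa\ge0$. This is the simplex condition of [1], and we encode the problem in Lemma 3.4 as follows.

Each player has allowed set $\{0,1\}$ and reward $(1-t)f(0)$ at degree $t$. Each edge $ij$ gets a new node with allowed set $\{0,2\}$, joined to $i$ and $j$ with weight $P_{ij}/2$. Each triangle $ijk$ gets a new node with allowed set $\{0,2,3\}$ and concave rewards $0,0,0,-\kappa$. It is joined to $i$ with weight $(P_{ij}+P_{ik}-P_{jk})/2$, and symmetrically to $j$ and $k$. Any two of these three edges earn the value of the corresponding pair, and all three earn the value of the triangle. Feasible edge sets thus represent exactly the small partitions, with the correct values. This proves the lemma.

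The next lemma is a node-by-node version of the size-three theorem of [3].

**Lemma 4.2.** *Every coalition $C$ has a random small partition in which the expected utility of each node equals its mfu in $C$.*

Assume $|C|\ge2$. Split $C$ uniformly at random into pairs, with one triple if $|C|$ is odd. By symmetry, the expected mfu of $i$ is the average of $a_{ij}$ over $j\in C-i$. Replace each non-adjacent pair by singletons. A triple that is not a triangle has at most two edges. Keep at most one of them, each with probability $1/2$, and make the remaining nodes singletons. No expectation changes, which proves the lemma.

Part (a) follows by taking $f(x)=x$. In (c), a convex $f$ has $f(0)$ finite and is convex on $[0,\infty)$. Since $u_w\le\mathrm{mfu}$, Lemma 4.2 and Jensen's inequality show that some optimum is small. Lemma 4.1 finds it.

*The algorithm in (b).* Here distant nodes may have tiny penalties, so $u_w$ can exceed mfu. We show that some optimum is small nevertheless. Splitting a coalition into its connected components hurts nobody, so let $H=G[C]$ be connected, with at least two nodes. Let $n_i$ be the number of other nodes within distance two of $i$ in $H$. As $\lambda\ge1$,
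$$u_w(i,C)\le\frac1{n_i}\sum_{j\in C-i}a_{ij}.$$
If some node is adjacent to all others, then every $n_i$ equals $|C|-1$, and Lemma 4.2 applies.

Otherwise $n_i\ge\deg_C(i)+1$ for all $i$, by connectivity. Put $x_{ij}=\frac12(\frac1{n_i}+\frac1{n_j})$ on the edges of $H$. The welfare of $C$ is at most $2\sum_ea_ex_e$. Each neighbor $j$ of $i$ has $n_j\ge\deg_C(i)$, so $\sum_jx_{ij}\le1$. For every nonempty $T\subseteq C$,
$$2\sum_{e\subseteq T}x_e=\sum_{i\in T}\frac{\deg_T(i)}{n_i}\le\sum_{i\in T}\frac{\deg_T(i)}{\deg_T(i)+1}\le|T|-1.$$
By Edmonds's description of the matching polytope [8], these inequalities make $x$ a convex combination of matchings. Some matching therefore has weight at least $\sum_ea_ex_e$. Its welfare is twice its weight, so it can replace $C$.

*Hardness in (b).* Let $\lambda<1$. A $k$-star with one edge of weight $h$ and all other edges of weight one has welfare
$$F(k)=(h+k-1)\Big(\frac1k+\ell_k\Big)=1+\frac1\lambda+\frac{h-1}k+\Big(h-\frac1\lambda\Big)\ell_k.$$
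At $h_0=(1+1/\lambda)/2$ this equals $2h_0+(h_0-1)(1/k-\ell_k)$, which is less than $F(1)$ for $k\ge2$. Fix a rational $h\in(1,h_0)$ so close to $h_0$ that $F(2),F(3)<F(1)$.

Since $F(k)\to2h_0>F(1)$, the ratio $(F(j+1)-F(1))/j$ has a positive maximum $\pi$ over $j\ge1$. Its smallest maximizer $r$ is at least three, and
$$F(j+1)\le F(1)+j\pi\quad\text{for }0\le j\le r,\text{ with equality only for }j=0,r. \tag{2}$$

We reduce from exact cover of a set $X$ by members of a family of $m$ sets of size $r$. This is NP-hard for each fixed $r\ge3$, as it contains partition into $r$-cliques [12]. We may assume that the instance is connected, because components can be solved separately. For each set create a *center*, joined to its $r$ elements with weight one and to a private *pendant* with weight $h$. An exact cover gives a partition of welfare $mF(1)+\pi|X|$.

Now take any coalition $C$ of any partition. Send each non-center that has a neighbor in $C$ to such a neighbor, minimizing the sum of the squared loads. Suppose that $i$ is sent to a center of load $k$. By minimality, each neighbor of $i$ in $C$ carries at least $k-1$ nodes other than $i$, all at distance two from $i$. As in (1), the utility of $i$ is at most $\ell_k$ if it is an element, and at most $h\ell_k$ if it is a pendant.

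Suppose that a center $c$ receives $j$ elements. Its own utility is at most the average weight of its edges in $C$. If its pendant is in $C$, this is at most $(h+j)/(j+1)$, so $c$ and the nodes sent to it earn at most $F(j+1)$. Otherwise they earn at most $1+j\ell_j\le1+(j+1)\ell_{j+1}\le F(j+1)$. Non-centers that are not sent anywhere earn zero.

The welfare is thus at most $\sum_cF(j_c+1)$, where $\sum_cj_c\le|X|$. By (2), this falls short of $mF(1)+\pi|X|$ by at least a positive constant, unless every element is sent and every $j_c$ is $0$ or $r$. In that case we have an exact cover.

*Hardness in (c).* If $f$ is not convex, then by continuity there is a compact interval $I\subset(0,\infty)$ with rational ends at whose midpoint $f$ lies strictly above the chord. Let $\Delta=\min_{x\in I}(f(x)-f(0.9x))>0$. On any grid dividing $I$ into an even number of equal steps, the values of $f$ do not form a convex sequence. A fine enough grid therefore has consecutive points $\alpha<\mu<\beta$ with
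$$\eta:=\frac{2f(\mu)-f(\alpha)-f(\beta)}3>0\qquad\text{and}\qquad f(\beta)-f(\alpha)\le\frac\Delta{81}.$$

We reduce from partition into triangles of a tripartite graph with given classes $X,Y,Z$, which is NP-hard [6]. Again we may assume connectivity. Give weight $\alpha$ to the edges between $X$ and $Y$, and weight $\beta$ to the others. Give each node of $X\cup Y$ the *budget* $f(\alpha)+\eta$, and each node of $Z$ the larger budget $2f(\beta)-f(\alpha)+\eta$.

A triangle earns $2f(\mu)+f(\beta)$, which is exactly its total budget. An edge earns its budget minus $2\eta$. A singleton earns at most its budget minus $\eta$.

In any other coalition $C$, of size $s$, the average of $\deg_C(i)/(s-1)$ is at most $8/9$. For $s\le3$ this is immediate, and for $s\ge4$ it holds because $C$ has at most $s^2/3$ edges. By Markov's inequality, at least $s/81$ members have $\deg_C(i)/(s-1)\le0.9$. They have utility at most $0.9\beta$, and the others have at most $\beta$. So $C$ earns at most $s(f(\beta)-\Delta/81)\le sf(\alpha)$, which is at least $\eta$ below its budget.

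Hence the optimum equals the sum of all budgets if there is a partition into triangles, and is smaller by at least $\eta$ otherwise. □

*Note:* The constant price in Theorem 3.2(c) does not survive even the weights $1$ and $1+\varepsilon$ (compare the weighted examples of [9]). Join a hub to a node $v$ with weight $1$, and to $m$ further nodes with weight $1+\varepsilon$. Give each of the latter a pendant with weight $1$. Take the hub and its neighbors as one coalition, and leave the pendants alone. In a dominating partition $v$ must stay with the hub, and then the hub needs exactly its present coalition. So this partition is Pareto optimal. For a fixed penalty its welfare is $O(1)$, while the optimum is at least $2m$.

## 5 THE THRESHOLD FOR POWER MEANS

Let $f_p(x)$ be $x^p$ for $p>0$, $\log x$ for $p=0$, and $-x^p$ for $p<0$. Maximizing $f_p$-welfare is the same as maximizing the $p$-mean of the utilities, and a smaller $p$ expresses more aversion to inequality. For closeness on weighted graphs, Theorem 4.1(c) makes the problem polynomial for $p\ge1$ and NP-hard for $p<1$. Without weights, most of this hard range disappears.

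**Theorem 5.1.** *Let $p^*\approx0.502$ be the unique positive root of $9\cdot5^{-p}=1+8\cdot7^{-p}$, and fix a rational $p$. For the closeness utility on unweighted graphs, maximizing $f_p$-welfare is polynomial if $p\le p^*$ or $p\ge1$. It is NP-hard, even on bipartite graphs, if $p^*<p<1$.*

*Proof.* Put $g(x)=x(2x-1)^{-p}$ for $x\ge1$, so that
$$g''(x)=4p(2x-1)^{-p-2}\big(1-(1-p)x\big). \tag{3}$$
For $p\ge1$ we have $V\equiv2$. For $p<0$ we have $V=-1-g$, which is concave by (3). For $p=0$ we have $V(k)=-k\log(2k-1)$, whose second derivative is $-4(k-1)/(2k-1)^2\le0$. Section 3 covers all these cases.

Let $0<p<1$, so that $V(k)=1+\max_{j\le k}g(j)$. Write $\delta_k=g(k)-g(k-1)$ and $\sigma=(\delta_2+\delta_3)/2$. We need the signs of
$$\chi(p)=2(\sigma-\delta_4)=9\cdot5^{-p}-8\cdot7^{-p}-1,$$
$$\psi(p)=\delta_3-\delta_2=3\cdot5^{-p}-4\cdot3^{-p}+1.$$
Each is a combination of three exponentials, and so has at most two real zeros, counted with multiplicity. Both vanish at $0$. Since $\chi(0.5)>0>\chi(0.51)$, the other zero $p^*$ of $\chi$ lies between these points. Thus $\chi$ is positive on $(0,p^*)$ and negative beyond it. Since $\psi'(0)=\log(81/125)<0<\psi(0.5)$, we have $\psi(p)>0$ for all $p\ge0.5$.

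*The case $0<p\le p^*$.* Here $\delta_2>0$ and $g'>0$ on $[2,\infty)$, so $V=1+g$. By (3), $g$ is concave on $[3,\infty)$, so $\delta_4\ge\delta_5\ge\cdots$. If $\delta_2\ge\delta_3$, then $p<0.5$ and $g$ is concave on $[2,\infty)$. Then $V$ is concave and we are done.

Otherwise $\delta_3>\sigma\ge\delta_4$. Raising $V(2)$ to $V(1)+\sigma$ gives a concave sequence $\tilde V$. We change each node $c''$ in the construction at the end of Section 3 in three ways. Its reward becomes $\tilde V(j+1)$. Degree one is forbidden. And it gets an optional edge of weight $-\delta_3$ to a new dummy node.

Suppose that $c''$ receives $j$ members of $\mathcal D$. Without the dummy edge, which requires $j\ne1$, it earns $V(j+1)$. With the dummy edge, which requires $j\ge1$, it earns
$$V(j+2)-\delta_3=V(j+1)+\delta_{j+2}-\delta_3\le V(j+1),$$
with equality at $j=1$. So its best option earns exactly $V(j+1)$ for every $j$. Lemmas 3.3 and 3.4 give the algorithm.

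*The case $p^*<p<1$.* The sequence $V$ is unbounded and sublinear, so $(V(j+1)-V(1))/j$ has a positive maximum $\pi$. Let $r$ be the smallest maximizer. Then $V(r+1)>V(r)$, and hence $V(r+1)=1+g(r+1)$.

If $r=1$, then $\pi=\delta_2$, but the ratio at $j=2$ is at least $\sigma>\delta_2$. If $r=2$, then $\pi=\sigma$, but the ratio at $j=3$ is at least $(2\sigma+\delta_4)/3>\sigma$. Therefore $r\ge3$, and (2) holds with $V$ in place of $F$.

Take the bipartite graph built from an exact cover instance in Section 4, for this $r$ and without weights. Conditions (i)–(iii) of Lemma 3.2 hold with $A$ the set of centers and $\mathcal D$ the remaining single nodes, and $K=0$. As $V$ is nondecreasing, we may assume that every pendant is assigned. By Lemma 3.3, the optimum is the largest value of $\sum_cV(j_c+1)$ over assignments of elements to sets containing them, where $c$ receives $j_c$ elements. By (2), it equals $mV(1)+\pi|X|$ if there is an exact cover, and is smaller by at least a positive constant otherwise. □

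## 6 DISCUSSION

The penalty at distance two governs these games. It determines the worst-case price of Pareto optimality on unweighted graphs and the complexity of total welfare on weighted graphs. The Pareto optima of an unweighted graph do not depend on the penalty at all.

Several questions remain. We do not know how well the hard cases can be approximated. Our aggregates are sums over the nodes, so they do not include the Gini coefficient mentioned in [18]. Finally, all our arguments subdivide coalitions freely, and they do not apply when the number of clusters is fixed.

## REFERENCES

[1] E. Anshelevich and A. Karagiozova. Terminal backup, 3D matching, and covering cubic graphs. *SIAM Journal on Computing*, 40(3), 2011.

[2] H. Aziz, S. Gaspers, J. Gudmundsson, J. Mestre, and H. Täubig. Welfare maximization in fractional hedonic games. In *IJCAI*, 2015.

[3] M. Bullinger. Pareto-optimality in cardinal hedonic games. In *AAMAS*, 2020.

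[4] G. Cornuéjols. General factors of graphs. *Journal of Combinatorial Theory B*, 45, 1988.

[5] G. Cornuéjols and D. Hartvigsen. An extension of matching theory. *Journal of Combinatorial Theory B*, 40, 1986.

[6] A. Ćustić, B. Klinz, and G. J. Woeginger. Geometric versions of the three-dimensional assignment problem under general norms. *Discrete Optimization*, 18, 2015.

[7] S. Dudycz and K. Paluch. Optimal general matchings. In *WG*, 2018. arXiv:1706.07418.

[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

[9] E. Elkind, A. Fanelli, and M. Flammini. Price of Pareto optimality in hedonic games. *Artificial Intelligence*, 288, 2020.

[10] N. J. A. Harvey, R. E. Ladner, L. Lovász, and T. Tamir. Semi-matchings for bipartite graphs and load balancing. *Journal of Algorithms*, 59, 2006.

[11] P. Hell and D. G. Kirkpatrick. Packings by cliques and by finite families of graphs. *Discrete Mathematics*, 49, 1984.

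[12] D. G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM Journal on Computing*, 12(3), 1983.

[13] Y. Kobayashi. Optimal general factor problem and jump system intersection. In *IPCO*, 2023. arXiv:2209.00779.

[14] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[15] G. Monaco, L. Moscardelli, and Y. Velaj. Stable outcomes in modified fractional hedonic games. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.

[16] M. Pagano and A. Schlenga. Nash welfare in additively separable hedonic games. arXiv:2605.19030.

[17] G. Pap. Weighted restricted 2-matching. *Mathematical Programming*, 119, 2009.

[18] A.-A. Stoica and C. Papadimitriou. Strategic clustering. Manuscript.

[19] Approximation algorithms for social welfare maximization in fractional hedonic games. arXiv:2612.43830.
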